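# Non-Parametric Kernel Learning to High Accuracy, Faster than One Dense Newton Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The SimpleNPKL algorithms of Zhuang, Tsang and Hoi (2011) learn an $N\times N$ kernel matrix from $m$ pairwise constraints. They avoid the $O(N^{6.5})$ cost of a general semi-definite programming (SDP) solver, but their convergence guarantee is only $O(1/t)$. For $m=\Theta(N^2)$, the fastest high-accuracy SDP solvers known to us take $N^{4.5+o(1)}$ operations, the cost of one dense Newton system. We give an algorithm for the SimpleNPKL problems whose error bound *halves at every iteration*, and whose iterations take $O(N^{4.125+\zeta})$ expected arithmetic operations for any fixed $\zeta>0$. The result covers the hinge, square hinge and square losses and every rational exponent $p\ge1$ in the regularizer. For the penalized problem with $p\in\{1,2\}$, an iteration takes one eigen-decomposition and $O((m+N^{9/8})N^{17/8+\zeta})$ operations. All bounds are in exact real arithmetic.

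**Keywords:** non-parametric kernel learning, semi-definite programming, pairwise constraints, linear convergence, block Krylov methods

## 1. Introduction

A kernel method can only be as good as its kernel. *Non-Parametric Kernel Learning* (NPKL) therefore optimizes the whole kernel matrix, guided by a graph Laplacian and by must-link and cannot-link pairs (Hoi et al., 2007). The resulting SDP may have order $N^2$ constraints. This happens when the pairs come from class labels on a constant fraction of the data, and it always happens in structure preserving embedding (Shaw and Jebara, 2009).

Zhuang et al. (2011) added the regularizer $\operatorname{tr}K^p$ and obtained a closed form for the linear loss. For the other losses they use this closed form inside projected gradient ascent on the dual. Their convergence theorem (Proposition 6 there, for $p=2$) bounds the dual error after $t$ eigen-decompositions by
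$$\Big(\frac mG+\frac1C\Big)\frac{\|\alpha_0-\alpha^*\|^2}{2t},$$
where $C$ and $G$ weight the loss and the regularizer. Acceleration improves this bound, but the cost remains polynomial in $1/\varepsilon$ or in $C/G$. Interior-point methods depend only logarithmically on these quantities, but they pay for dense linear systems of order $m$.

In this paper we obtain the logarithmic dependence without paying for such a system. Our contributions are the following.

1. We replace the rate $O(1/t)$ by $2^{-t}$ for all three non-linear losses and every rational $p\ge1$. The cost of an iteration does not depend on the accuracy or on the regularization parameters.
2. We lower the worst-case exponent for high accuracy from $9/2$ to $33/8$. For the penalized problem with $p\in\{1,2\}$, we improve on the high-accuracy bounds known to us whenever $m$ is polynomially larger than $N^{13/10}$.
3. We prove the result for sparse semi-definite programs in general, so it also applies to the data embedding problems of Zhuang et al. (2011).

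The result concerns arithmetic complexity. Our linear solver relies on exact arithmetic, and we claim neither a bit-complexity bound nor a practical speedup. We also claim no improvement over interior-point methods when $m\le N^{13/10}$.

Section 2 reviews earlier work and Section 3 states the results. Section 4 develops the algorithm, and Section 5 implements its linear solver. Section 6 applies it to kernel learning and embedding, and Section 7 concludes.

## 2. Background Review and Related Work

### 2.1 Notations

We write $A'$ for the transpose, $A_+$ for the positive semi-definite part, and $\|A\|_F$ and $\|A\|_{op}$ for the Frobenius and spectral norms. As in Song and Zhang (2026), a real arithmetic operation, a comparison, a square root and a Gaussian sample each have unit cost. The notation $\tilde O$ hides factors $n^{o(1)}$.

Let $\omega$ and $\omega_2$ be the exponents of multiplying an $n\times n$ matrix by an $n\times n$ matrix and by an $n\times n^2$ matrix, respectively. Put
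$$\beta=\max\{1+\omega/2,\ \omega_2-1\}.$$
Recent preprints prove $\omega\le9/4$ (OpenAI, 2026) and $\omega_2\le25/8$ (Uznański, 2026; Amanov et al., 2026), so $\beta\le17/8$. Our numerical exponents use these values. The improvement does not depend on them: with $\omega<2.372$ and $\omega_2<3.251$ (Alman et al., 2025), our worst-case exponent is $4.251$, against about $4.743$ before.

### 2.2 Optimization Aspects of Kernel Learning

The dual method of SimpleNPKL goes back to semi-definite least squares (Malick, 2004; Boyd and Xiao, 2005). For $p=2$, standard acceleration (Nesterov, 2004) needs $O(1+C\sqrt{m/(G\varepsilon)})$ eigen-decompositions for the hinge loss. For the squared losses it needs $O(\sqrt{1+C/G})$ of them to halve the error. These methods remain preferable when the stated quantities are small.

The table lists high-accuracy bounds for $m=\Theta(N^2)$, without logarithmic factors and arbitrarily small powers of $N$. The earlier bounds are for $m$ *equality* constraints and do not account for the $m$ slack variables of the hinge loss. They allow dense constraint matrices, whereas we use sparsity.

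| Method | Operations |
|---|---|
| Classical interior-point method | $N^{6.5}$ |
| Jiang et al. (2020) | $N^{5}$ |
| Huang et al. (2022); Song and Zhang (2026) | $N^{4.5}$ |
| This paper | $N^{4.125}$ |

For $N\le m\le N^2$ equality constraints on single entries, the best bound we know is $\min\{N^{1/2}m^{9/4},\,mN^{5/2}\}$. The first term comes from ordinary path following and the second from Song and Zhang (2026).

### 2.3 Origins of the Techniques

Reusing one Newton matrix for several corrections is an idea of practical interior-point codes (Gondzio, 1996). The smoothing $(W^2+I)^{1/2}$ is due to Chen, Harker, Kanzow and Smale; see Chen and Tseng (2003) for matrices. The work closest to Section 4 is a long-step method for linear programming (arXiv:2612.24403), which also solves a smoothed fixed-point equation, by mirror descent.

We use Bregman proximal steps (Eckstein, 1993). The idea of nesting proximal centers to control the movement of the iterates comes from work on matrix games (Karmarkar et al., 2026). The block Krylov representation of an inverse is due to Eberly et al. (2007), and Ghadiri et al. (2021) used such representations in regression. The lifting of $\operatorname{tr}K^p$ by matrix geometric means is standard (Sagnol, 2013).

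## 3. A Framework for Kernel Learning from Pairwise Constraints

### 3.1 Formulation and Main Result

Let $L$ be a normalized graph Laplacian, so that $0\preceq L\preceq2I$. Each of $m\le N^2$ pairs $e=(i,j)$ has a sign $T_e=\pm1$, and we write $K_e=K_{ij}$. The *penalized* SimpleNPKL problem is
$$\min_{K\succeq0}\ \operatorname{tr}LK+C\sum_e\ell(T_eK_e)+\frac Gp\operatorname{tr}K^p. \tag{1}$$
The *constrained* problem replaces the last term by the constraint $\operatorname{tr}K^p\le B$. The loss $\ell(z)$ is $(1-z)_+$, $(1-z)_+^2/2$ or $(1-z)^2/2$.

Let $A(\alpha)$ be the symmetric matrix with $\operatorname{tr}A(\alpha)K=\sum_e\alpha_eT_eK_e-\operatorname{tr}LK$ for all symmetric $K$. For $p=2$, the dual of (1) maximizes
$$J(\alpha)=\sum_e\alpha_e-\frac1{2G}\|A(\alpha)_+\|_F^2-\frac1{2C}\|\alpha\|^2. \tag{2}$$
Here $\alpha\ge0$ for the square hinge loss, and $\alpha$ is free for the square loss. For the hinge loss the last term is absent and $0\le\alpha_e\le C$.

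Let $\kappa=N+C+C^{-1}+G+G^{-1}+B+B^{-1}$, where an unused parameter is set to $1$.

**Theorem 1** *Fix $\zeta>0$ and a rational $p\ge1$. For each of the three losses, in penalized or constrained form, a randomized algorithm produces feasible kernels $K_t$ whose objective values exceed the optimum by at most $\kappa^{O(1)}2^{-t}$.*

*(a) Each iteration takes $O(N^{2+\beta+\zeta})\le O(N^{33/8+\zeta})$ expected operations.*

*(b) For the penalized problem with $p\in\{1,2\}$, each iteration can instead be carried out with one $N\times N$ eigen-decomposition and $O((m+N^{\omega/2})N^{\beta+\zeta})$ expected operations. For $p=2$, the same cost also yields feasible dual iterates with*
$$\max_\alpha J(\alpha)-J(\alpha_t)\le\kappa^{O(1)}2^{-t}.$$

*The implied constants depend only on $\zeta$ and $p$.*

Thus $O(\log(\kappa/\varepsilon))$ iterations give accuracy $\varepsilon$. No assumption on rank, eigengaps or strict complementarity is needed.

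### 3.2 Sparse Conic Programs

Let $\mathbb V$ be the space of block-diagonal matrices $X=\operatorname{diag}(X_0,X_1,\dots,X_M)$, where $X_0$ is symmetric of order $n$ and the other blocks are scalars. We weight the matrix block by $w=\lceil(M+2)/n\rceil$ and define
$$\langle X,Y\rangle=w\operatorname{tr}X_0Y_0+\sum_{i=1}^MX_iY_i,\qquad \operatorname{Tr}X=\langle I,X\rangle,\qquad\nu=\operatorname{Tr}I.$$
Norms $\|\cdot\|$, adjoints and gradients on $\mathbb V$ refer to this inner product. We have $\|X\|_{op}\le\|X\|$ and $\nu\le2wn$. The second inequality survives if two scalar blocks are added and $w$ is kept.

Consider
$$\min_{x\in\mathbb R^d}\ f(x)=c'x+\tfrac12x'Qx\quad:\quad S(x)=S(0)+\mathcal Ax\succeq0, \tag{3}$$
where $S(x)\in\mathbb V$, $Q\succeq0$ and $Q+\mathcal A^*\mathcal A\succ0$. We call (3) *sparse* if $d$, $M$ and the numbers of non-zeros of $\mathcal A$ and $Q$ are all $O(n^2)$.

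We assume that we are given $x^\circ$ with $S^\circ=S(x^\circ)\succ0$, and $R\ge1$ such that some minimizer $x^*$ satisfies
$$\langle(S^\circ)^{-1},S(x^*)\rangle\le R,\qquad\nabla f(x^\circ)'(x^\circ-x^*)\le R. \tag{4}$$

**Proposition 2** *Fix $\zeta\in(0,1)$. For a sparse program satisfying (4), Algorithm 2 below produces feasible points $x_t$ with $f(x_t)-f(x^*)=O(n^2R^22^{-t})$. Each iteration solves $\tilde O(n^{1+\zeta})$ linear systems with a single matrix $H$, defined in (6). It performs $\tilde O((M+n^{\omega-1})n^{2+4\zeta})$ other operations in expectation.*

We may assume that $n$ exceeds any given constant, by appending an identity block.

## 4. Halving the Error with One Newton Matrix

In this section we prove Proposition 2. We reduce a long step to a non-linear equation, and then solve that equation with few linear solves.

### 4.1 The Long Step

Let $S(x)=EE'\succ0$ be a Cholesky factorization. For $Z\in\mathbb V$ and $\mu>0$, put $V=E'ZE/\mu$. We call $(x,Z,\mu)$ *centered* if
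$$\mathcal A^*Z=\nabla f(x),\qquad V\succeq I,\qquad\operatorname{Tr}V\le2\nu.$$
By convexity, a centered triple satisfies, for every feasible $\bar x$,
$$f(x)-f(\bar x)\le\langle Z,S(x)-S(\bar x)\rangle\le2\nu\mu. \tag{5}$$

Fix a centered triple and define
$$\mathcal Bu=E^{-1}(\mathcal Au)(E')^{-1},\qquad H=\mathcal B^*\mathcal B+Q/\mu\succ0. \tag{6}$$
For $U\in\mathbb V$, the *step with right-hand side $U$* is
$$u=H^{-1}\mathcal B^*(U-I-V),\qquad P=I+\mathcal Bu,\qquad Y=U-P,$$
$$x^+=x+u,\qquad Z^+=\mu(E')^{-1}YE^{-1}.$$
Then $S(x^+)=EPE'$ and $\mathcal B^*(Y-V)=Qu/\mu$. It follows that $\mathcal A^*Z^+=\nabla f(x^+)$ and
$$\langle P-I,Y-V\rangle=u'Qu/\mu\ge0. \tag{7}$$

In the same way, the differences between two steps satisfy $\langle\Delta P,\Delta Y\rangle\ge0$. Since $\Delta U=\Delta P+\Delta Y$, each of $P$, $Y$ and $\mathcal T(U):=P-Y$ is a $1$-Lipschitz affine function of $U$. Evaluating $\mathcal T$ takes one solve with $H$ and $\tilde O(n^\omega)$ operations.

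Now put
$$\Sigma(W)=(W^2+I)^{1/2},\qquad U(W)=\tfrac12I+\Sigma(W),\qquad F(W)=W-\mathcal T(U(W)).$$
A $1$-Lipschitz scalar function is $1$-Lipschitz on symmetric matrices in the Frobenius norm. Hence $W\mapsto W-F(W)$ is $1$-Lipschitz, which is equivalent to
$$\langle\Delta F,\Delta W\rangle\ge\tfrac12\|\Delta F\|^2. \tag{8}$$
In particular, $F$ is monotone and $2$-Lipschitz.

We compute the matrix block of $\Sigma(W)$ by Heron's iteration $X\leftarrow(X+X^{-1}(W_0^2+I))/2$, started at $(1+\|W_0\|_F)I$. Each step at least halves the error in every eigenvalue. For $\|W\|\le n^{O(1)}$, any accuracy $n^{-O(1)}$ therefore costs $\tilde O(n^\omega)$.

**Lemma 3** *Every $W\in\mathbb V$ satisfies*
$$\tfrac34\operatorname{Tr}\Sigma(W)\le\tfrac{25}{16}\nu+\tfrac12\langle F(W),W+V-I\rangle. \tag{9}$$
*If $\|F(W)\|_{op}\le1/75$ and $\|\tilde U-U(W)\|\le1/300$, then the step with right-hand side $\tilde U$ gives a centered triple $(x^+,Z^+,\mu/2)$.*

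**Proof** Write $\Sigma=\Sigma(W)$, $F=F(W)$ and $\Sigma^\pm=(\Sigma\pm W)/2$. The matrices $\Sigma^\pm$ are positive definite, commute, and have product $I/4$. The step with right-hand side $U(W)$ has
$$P=\Sigma^++\tfrac14I-\tfrac12F,\qquad Y=\Sigma^-+\tfrac14I+\tfrac12F.$$
Substituting into (7) gives
$$0\le\tfrac\nu4-\langle\Sigma^+,V-\tfrac14I\rangle-\tfrac34\operatorname{Tr}\Sigma^-+\tfrac34\big(\operatorname{Tr}V-\tfrac\nu4\big)+\tfrac12\langle F,W+V-I\rangle-\tfrac14\|F\|^2.$$
Together with $V\succeq I$ and $\operatorname{Tr}V\le2\nu$, this proves (9).

If $\|F\|_{op}\le1/75$, the last term of (9) is at most $(\operatorname{Tr}\Sigma+\nu)/150$. Hence $\operatorname{Tr}\Sigma\le2.2\nu$.

Put $\hat P=\Sigma^++I/4$ and $\hat Y=\Sigma^-+I/4$. The matrices $\tilde P,\tilde Y$ of the step with right-hand side $\tilde U$ differ from them by at most $1/150+1/300=1/100$ in spectral norm. Since $\hat P,\hat Y\succeq I/4$,
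$$0.96\hat P\preceq\tilde P\preceq1.04\hat P,\qquad0.96\hat Y\preceq\tilde Y\preceq1.04\hat Y.$$
Moreover, $\hat P\hat Y=\frac5{16}I+\frac14\Sigma\succeq\frac9{16}I$. Therefore
$$\tilde Y\succeq0.96^2\cdot\tfrac9{16}\tilde P^{-1}\succeq\tfrac12\tilde P^{-1},\qquad\langle\tilde P,\tilde Y\rangle\le1.04^2\big(\tfrac5{16}+0.55\big)\nu\le\nu.$$
Block by block, the matrix $V$ of the new triple has the eigenvalues of $2\tilde P\tilde Y$. So the new triple is centered. ■

### 4.2 Regularization of the Equation

Lemma 3 asks only for a small residual in spectral norm, which leaves room to regularize. Define
$$\Psi(\theta)=\frac n2\|\theta\|^2+\frac\nu2\sum_{i=1}^M(|\theta_i|-1)_+^2,\qquad g=\nabla\Psi,$$
$$D(\theta,\eta)=\Psi(\theta)-\Psi(\eta)-\langle g(\eta),\theta-\eta\rangle\ \ge\ \frac n2\|\theta-\eta\|^2. \tag{10}$$
The map $g$ is $\chi$-Lipschitz, where $\chi=n+\nu=O(n^2)$. It is multiplication by $n$ on the matrix block and on every scalar with $|\theta_i|\le1$.

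For $\gamma>0$ and $v\in\mathbb V$, consider
$$F(g(\theta))+\gamma\theta=v. \tag{11}$$
The map $F+\gamma g^{-1}$ is Lipschitz and strongly monotone, so (11) has exactly one solution.

**Lemma 4** *For $\gamma=1/600$ and $v=0$, the solution $\theta^*$ of (11) satisfies $\|F(g(\theta^*))\|_{op}\le1/100$ and $D(0,\theta^*)\le11\nu$.*

**Proof** Let $W=g(\theta^*)$ and $a=\operatorname{Tr}\Sigma(W)/\nu$. On the matrix block, $\|\theta_0^*\|_{op}\le a\nu/(wn)\le2a$. On a scalar block, $\nu(|\theta_i^*|-1)\le|W_i|\le a\nu$. Thus $\|\theta^*\|_{op}\le1+2a$.

We insert $F(W)=-\theta^*/600$ into (9). Since $\langle\theta^*,W\rangle\ge0$, $V-I\succeq0$ and $\operatorname{Tr}(V-I)\le\nu$, we get
$$\tfrac34a\le\tfrac{25}{16}+\tfrac1{1200}(1+2a).$$
So $a\le2.1$ and $\|\theta^*\|_{op}\le5.2$, which gives the first claim. Finally, $D(0,\theta^*)\le\langle W,\theta^*\rangle\le5.2\cdot2.1\,\nu\le11\nu$. ■

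In particular, $\|F(0)\|\le n^{O(1)}$.

### 4.3 Solving on an Active Set

Let $\mathcal I\subseteq\{1,\dots,M\}$ be a set of *active* scalars. We assume that the corresponding columns of the linear part of $\mathcal T$ are stored, which costs one solve per column. Let $g_{\mathcal I}$ equal $g$ on $\mathcal I$ and multiplication by $n$ elsewhere. The *restricted equation* is (11) with $g_{\mathcal I}$ in place of $g$. It also has exactly one solution.

We use the cutting plane theorem of Lee et al. (2015). Suppose a convex set in $\mathbb R^b$ lies in a box of radius $r_1$ and has a separation oracle. Their algorithm finds a point of the set, or shows that the set contains no ball of radius $r_0$. In expectation it uses $O(b\log(br_1/r_0))$ oracle calls and $b^3\log^{O(1)}(br_1/r_0)$ further operations.

**Lemma 5** *Let $\gamma\ge4n$, with $\gamma,\|v\|\le n^{O(1)}$. The restricted equation can be solved to any accuracy $n^{-O(1)}$ with $O(\log n)$ solves and $\tilde O(n^\omega+|\mathcal I|^3)$ expected operations.*

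**Proof** Split $W=g_{\mathcal I}(\theta)$ into its active part $z$ and the rest $y$. The active equations read
$$\Theta_y(z):=F(y,z)_{\mathcal I}+\gamma g^{-1}(z)-v_{\mathcal I}=0.$$
The map $\Theta_y$ is strongly monotone with modulus $a_0=\gamma/\chi$, and Lipschitz with constant $a_1=2+\gamma/n$. Its root $z(y)$ is therefore a $(2/a_0)$-Lipschitz function of $y$.

Let $\bar F(y)$ and $\bar v$ be the inactive parts of $F(y,z(y))$ and $v$. For two values of $y$,
$$\langle\Delta F_{\mathcal I},\Delta z\rangle=-\gamma\langle\Delta g^{-1}(z),\Delta z\rangle\le0.$$
Then (8) gives $\langle\Delta\bar F,\Delta y\rangle\ge\frac12\|\Delta\bar F\|^2$, so $\bar F$ is $2$-Lipschitz. The remaining equations are $y=(n/\gamma)(\bar v-\bar F(y))$. The right side contracts by a factor $1/2$, so $O(\log n)$ iterations suffice.

It remains to compute $z(y)$. After one evaluation of $\mathcal T(U(y,0))$, the stored columns give each value of $\Theta_y$ in $O(|\mathcal I|^2)$ operations. Fix a tolerance $\delta$, and apply the cutting plane method to the ball of radius $r_0=a_0\delta/a_1^2$ about the unknown point $z(y)$. That point has norm at most $\|\Theta_y(0)\|/a_0$.

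We stop at any query $z$ with $\|\Theta_y(z)\|\le\delta$, since such a query is within $\delta/a_0$ of $z(y)$. At any other query, each point $\bar z$ of the ball satisfies
$$\langle\Theta_y(z),z-\bar z\rangle\ge a_0\|\Theta_y(z)\|^2/a_1^2-r_0\|\Theta_y(z)\|>0.$$
So $\Theta_y(z)$ is a valid separating direction. The set does contain a ball of radius $r_0$, so the method must reach a stopping query. Success can be checked, and an unsuccessful run is repeated.

All Lipschitz constants above are $n^{O(1)}$. Hence accuracy $n^{-O(1)}$ in $z(y)$ and in the square roots is enough. ■

### 4.4 Iterative Algorithm

Lemma 4 needs a small $\gamma$, while Lemma 5 needs a large one. We connect them by nested proximal steps.

Let $\Lambda=\lceil n^\zeta\rceil$ and $\gamma_k=\Lambda^k/600$. Let $h$ be the least integer with $\gamma_h\ge4\chi$, so that $h=O(1/\zeta)$. Put
$$\tau=\frac1{2h+2},\qquad\varepsilon_k=n^{-10(k+1)},\qquad q=\lceil c_0\Lambda\log n\rceil,$$
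where the constant $c_0$ is sufficiently large in terms of $h$. The set $\mathcal I$ is shared by all calls and is initially empty.

**Algorithm 1** $\mathrm{Solve}(k,v,\theta^0)$, for equation (11) with $\gamma=\gamma_k$.

1. Add to $\mathcal I$ every scalar index with $|\theta_i^0|>k\tau$, and store the new columns.
2. If $k=h$, iterate the $\frac12$-contraction $\theta\mapsto(v-F(g(\theta)))/\gamma_h$ to accuracy $\varepsilon_h$ and return the result.
3. If $\gamma_k\ge4n$, solve the restricted equation to accuracy $\varepsilon_k$. If the result has $|\theta_i|\le3/4$ for all scalar indices $i\notin\mathcal I$, return it.
4. For $j=0,\dots,q-1$, set $\theta^{j+1}=\mathrm{Solve}\big(k+1,\ v+(\gamma_{k+1}-\gamma_k)\theta^j,\ \theta^j\big)$. Return $\theta^q$.

**Lemma 6** *$\mathrm{Solve}(0,0,0)$ returns a point within $n^{-10}$ of the solution in Lemma 4. It makes $\tilde O(n\Lambda)$ calls in total, and ends with $|\mathcal I|=\tilde O(w\Lambda)$.*

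**Proof** For a call with starting point $\theta^0$ and exact solution $\theta^*$, we call $D(\theta^0,\theta^*)$ its *load*. The root has load at most $11\nu$.

*One proximal step.* Consider a call that reaches line 4. Write $D_j=D(\theta^j,\theta^*)$, and let $\hat\theta$ be the exact solution for the child started at $\theta^j$. Subtracting the equations of parent and child gives
$$F(g(\hat\theta))-F(g(\theta^*))+\gamma_k(\hat\theta-\theta^*)+(\Lambda-1)\gamma_k(\hat\theta-\theta^j)=0.$$
We pair this with $g(\hat\theta)-g(\theta^*)$. The map $F$ is monotone, and
$$\langle g(\hat\theta)-g(\theta^*),\hat\theta-\theta^*\rangle\ge D(\hat\theta,\theta^*),$$
$$\langle g(\hat\theta)-g(\theta^*),\hat\theta-\theta^j\rangle=D(\hat\theta,\theta^*)+D(\theta^j,\hat\theta)-D_j.$$
Hence
$$\frac\Lambda{\Lambda-1}D(\hat\theta,\theta^*)+D(\theta^j,\hat\theta)\le D_j. \tag{12}$$
The second term is the load of the child.

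*Accuracy.* We show by downward induction on $k$ that a level-$k$ call with load at most $11\nu+k$ has error at most $\varepsilon_k$. This is clear for line 2. If line 3 returns, the exact restricted solution has $|\theta_i|\le1$ at all inactive scalars. There $g_{\mathcal I}$ agrees with $g$, so this solution is $\theta^*$.

Now consider line 4. The function $D(\cdot,\theta^*)$ is non-negative and has a $\chi$-Lipschitz gradient. Thus $\|\nabla D\|^2\le2\chi D$, and $\sqrt{D(\cdot,\theta^*)}$ is $O(n)$-Lipschitz. As long as the children are accurate, (12) gives
$$\sqrt{D_{j+1}}\le\Big(1-\frac1{2\Lambda}\Big)\sqrt{D_j}+O(n\varepsilon_{k+1}),$$
and therefore
$$\sqrt{D_j}\le\Big(1-\frac1{2\Lambda}\Big)^j\sqrt{D_0}+O(n^2\varepsilon_{k+1}). \tag{13}$$
In particular, $D_j\le D_0+O(n^{-17})$. By (12), the next child has load at most $11\nu+k+1$, so it is accurate as well. Finally, (10) and (13) with $j=q$ give error at most $\varepsilon_k$.

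*Total load.* The Lipschitz bound also gives $D_{j+1}\le D(\hat\theta,\theta^*)+O(n^{-17})$. By (12), the child started at $\theta^j$ has load at most $D_j-D_{j+1}+O(n^{-17})$. These bounds telescope, so the loads of the children sum to at most $D_0+O(qn^{-17})$. The recursion has at most $2q^h=\tilde O(n^3)$ calls. Consequently,
$$\text{the loads at any one level sum to at most }12\nu. \tag{14}$$

*Size of the active set.* Suppose the child started at $\theta^j$ adds a new index $i$. Then $|\theta_i^j|>(k+1)\tau$. Also $|\theta_i^0|\le k\tau$, since otherwise the parent would have added $i$. By (10), this child adds at most
$$\frac{\|\theta^j-\theta^0\|^2}{\tau^2}\le\frac{4(D_j+D_0)}{n\tau^2}$$
indices. Summing over all children and using (14) gives $|\mathcal I|=O(q\nu/n)=\tilde O(w\Lambda)$.

*Number of calls.* Let $k_1$ be the first level with $\gamma_{k_1}\ge4n$. Since $\Lambda^{k_1}=O(n\Lambda)$, the levels up to $k_1$ contain $O(q^{k_1})=\tilde O(n\Lambda)$ calls.

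Consider a call at a level $k\in[k_1,h)$ with load at most $n\tau^2/2$. By (10), $\|\theta^*-\theta^0\|\le\tau$. So $|\theta_i^*|\le(k+1)\tau\le1/2$ at every inactive scalar. Then $\theta^*$ is the restricted solution, and line 3 returns.

By (14), only $O(\nu/n)$ calls at each such level reach line 4. The levels after $k_1$ therefore contain $O(q\nu/n)=\tilde O(n\Lambda)$ calls. ■

### 4.5 Initialization and Convergence

To obtain a first centered triple, we add a variable $\sigma$ and two scalar constraints. With $\nu^\circ=wn+M$, consider
$$\begin{aligned}\min_{x,\sigma}\quad&f(x)+R(\nu^\circ+1)\sigma\\ \text{s.t.}\quad&S(x)+\sigma S^\circ\succeq0,\qquad\sigma\ge0,\\ &R+1-\langle(S^\circ)^{-1},S(x)-S^\circ\rangle+\nabla f(x^\circ)'(x-x^\circ)/R\ge0.\end{aligned} \tag{15}$$
This is again a sparse program of the form (3). We keep the weight $w$.

**Algorithm 2** The long-step method, applied to (15).

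1. Start from $(x,\sigma)=(x^\circ,R+1)$, $Z=R\operatorname{diag}((S^\circ)^{-1},1,1)$ and $\mu=R(R+1)$.
2. For $t=1,2,\dots$:
   - Prepare a solver for $H$, empty $\mathcal I$, and compute $W=g(\mathrm{Solve}(0,0,0))$.
   - Compute $U(W)$ to accuracy $1/300$, take the step with this right-hand side, and halve $\mu$.
   - Output $x_t=(x+\sigma x^\circ)/(1+\sigma)$.

**Proof of Proposition 2** The initial $Z$ satisfies the dual equation of (15), by substitution. The initial $V$ is $\operatorname{diag}(\frac{R+2}{R+1}I,1,1)$. So the first triple is centered. Lemmas 4 and 6 give
$$\|F(W)\|_{op}\le1/100+2\chi n^{-10}\le1/75.$$
By Lemma 3, every later triple is centered.

By (4), the point $(x^*,0)$ is feasible for (15), and $f(x^\circ)-f(x^*)\le R$. Thus (5) gives
$$f(x)+R(\nu^\circ+1)\sigma-f(x^*)\le2\nu\mu.$$
The output is feasible because $S(x_t)=(S(x)+\sigma S^\circ)/(1+\sigma)$. By convexity,
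$$f(x_t)-f(x^*)\le\frac{f(x)-f(x^*)+\sigma R}{1+\sigma}\le2\nu\mu=2\nu R(R+1)2^{-t}.$$

We turn to the cost. By (10), (13) and (14), all starting points and exact solutions in Algorithm 1 have norm $n^{O(1)}$. So do all right-hand sides $v$, by (11). Hence Lemma 5 applies, and line 2 needs $O(\log n)$ steps. By Lemma 6, the calls and the stored columns use $\tilde O(n\Lambda)$ solves. The remaining work is
$$\tilde O\big(n\Lambda(n^\omega+w^3\Lambda^3)\big)=\tilde O\big((M+n^{\omega-1})n^{2+4\zeta}\big),$$
since $nw^3=O(n+Mn^2)$. ■

## 5. Implementation Issues: The Linear Solver

Each matrix $H$ serves about $n$ right-hand sides, which arrive one after another. We never form $H$. Instead we use two results of Eberly et al. (2007, Sections 2 and 3).

- **Block projections.** Let $H$ have order $rs$ and non-zero leading principal minors. Let $\Omega$ be a vertical stack of $r$ copies of $I_s$. Let $\tilde H=\Gamma H\Gamma$, where $\Gamma=\operatorname{diag}(\delta_1I_s,\dots,\delta_rI_s)$. Then the determinant of $\mathcal K=[\Omega,\tilde H\Omega,\dots,\tilde H^{r-1}\Omega]$ is a non-zero polynomial in $\delta_1,\dots,\delta_r$.
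- **Block Hankel inversion.** Consider a non-singular block Hankel matrix with $r\times r$ blocks of order $s$. A representation of its inverse can be computed in $\tilde O(rs^\omega)$ operations and applied to a vector in $\tilde O(rs^2)$ operations.

**Lemma 7** *Let $H\succ0$ have order $d=O(n^2)$. Suppose that applying $H$ to a vector takes $O(1)$ multiplications of an $n\times n$ matrix by fixed $n\times n$ matrices, and $O(n^2)$ other operations. After $\tilde O((d+n^{\omega/2})n^\beta)$ operations of preprocessing, with probability one, every system with matrix $H$ can be solved exactly in $\tilde O((d+n^{\omega/2})n^{\omega/2})$ operations.*

**Proof** Let $s=\lceil n^{\omega/2}\rceil$ and $r=\lceil d/s\rceil$, and pad $H$ with an identity block to order $rs$. Draw the $\delta_i$ as independent Gaussians. Then $\Gamma$ and $\mathcal K$ are almost surely invertible, and
$$H^{-1}=\Gamma\mathcal K(\mathcal K'\tilde H\mathcal K)^{-1}\mathcal K'\Gamma.$$
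The matrix $\mathcal K'\tilde H\mathcal K$ is block Hankel, with blocks $\Omega'\tilde H^j\Omega$ for $1\le j<2r$.

Applying $\tilde H$ to $n$ vectors at once reduces to $O(1)$ products of an $n\times n$ matrix with an $n\times n^2$ matrix. This costs $\tilde O(n^{\omega_2-1})$ per vector. As $s\ge n$, all Hankel blocks are obtained in $\tilde O(rs\,n^{\omega_2-1})$ operations. The inversion costs $\tilde O(rs^\omega)\le\tilde O(rs\,n^2)$, because $\omega(\omega-1)/2<2$.

For a solve, $\mathcal K'$ is applied by repeated multiplication and $\mathcal K$ by Horner's rule. Each uses $r-1$ applications of $\tilde H$. The total is $\tilde O(rn^\omega+rs^2)=\tilde O((d+s)s)$. ■

The matrix in (6) satisfies $Hu=\mathcal A^*(S^{-1}(\mathcal Au)S^{-1})+Qu/\mu$, so Lemma 7 applies to it. Combining this with Proposition 2 and rescaling $\zeta$ gives the following.

**Corollary 8** *For every fixed $\zeta>0$, an iteration of Algorithm 2 on a sparse program can be implemented in $O((d+M+n^{\omega/2})n^{\beta+\zeta})$ expected operations.*

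## 6. Applications

We first express the losses in the form (3). For each pair we introduce a variable $\xi_e$ with $\xi_e\ge1-T_eK_e$. We add $\xi_e\ge0$ for the two hinge losses, or $\xi_e\ge T_eK_e-1$ for the square loss. The loss term becomes $C\sum\xi_e$ or $\frac C2\sum\xi_e^2$.

An optimal kernel has $\operatorname{tr}K^p\le B$ in the constrained problem. In the penalized problem, comparison with $K=0$ gives $\operatorname{tr}K^p\le pCm/G$. In both cases the optimal $K$ and $\xi$ have norm $\kappa^{O(1)}$.

### 6.1 SimpleNPKL with a General Exponent

**Proof of Theorem 1(a)** Write $p=a/b$ with integers $a\ge b\ge1$. Put $Y_0=I$, introduce symmetric variables $Y_1,\dots,Y_a$, and impose
$$0\preceq K\preceq Y_b,\qquad\begin{pmatrix}Y_{j-1}&Y_j\\Y_j&Y_{j+1}\end{pmatrix}\succeq0\quad(1\le j<a). \tag{16}$$
We claim that, for a given $K\succeq0$, the least feasible value of $\operatorname{tr}Y_a$ is $\operatorname{tr}K^p$. The choice $Y_j=K^{j/b}$ attains this value.

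For the lower bound we use the extremal property of the geometric mean (Ando, 1979). If $A_1,A_2\succ0$ commute, $X$ is symmetric and $\left(\begin{smallmatrix}A_1&X\\X&A_2\end{smallmatrix}\right)\succeq0$, then $X\preceq(A_1A_2)^{1/2}$.

Let $\bar Y=Y_a+\delta I$ with $\delta>0$, and let $c_j\ge0$ be least with $Y_j\preceq c_j\bar Y^{j/a}$. The extremal property gives
$$c_j\le\sqrt{c_{j-1}c_{j+1}}\le(c_{j-1}+c_{j+1})/2.$$
Since $c_0=1$ and $c_a\le1$, every $c_j$ is at most $1$. Thus $0\preceq K\preceq\bar Y^{1/p}$, and monotonicity of eigenvalues gives $\operatorname{tr}K^p\le\operatorname{tr}\bar Y$. Letting $\delta\to0$ proves the claim.

We replace $\operatorname{tr}K^p$ by $\operatorname{tr}Y_a$ and collect (16) into one block of order $n=2aN$. This is a sparse program. A strictly feasible point is
$$Y_j=\eta^j2^{j^2}I,\qquad K=Y_b/2,\qquad\xi_e=2,\qquad\text{where }\eta=2^{-a}\min\{1,B/(2N)\}.$$
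By the bounds above, (4) holds with $R=\kappa^{O(1)}$. Proposition 2 gives the rate, and Corollary 8 gives the cost. ■

### 6.2 SimpleNPKL with Fewer Constraints

**Proof of Theorem 1(b)** For $p\in\{1,2\}$ the penalty is linear or quadratic, so no lifting is needed. We apply Proposition 2 with $n=N$, $M=2m$ and the starting point $K=I/2$, $\xi_e=2$. Again $R=\kappa^{O(1)}$. It remains to reduce the systems with $H$ to order $m$.

The variable $\sigma$ in (15) contributes one row and column to $H$, and the last constraint contributes a positive semi-definite term of rank one. Block elimination and the Sherman–Morrison formula handle both with $O(1)$ extra solves. What remains is the quadratic form
$$w\operatorname{tr}(X^{-1}\Delta X^{-1}\Delta)+\rho\|\Delta\|_F^2+\sum_e\phi_e(\Delta_e,\xi_e).$$
Here $X\succ0$ is the current matrix block, $\rho\ge0$, and each $\phi_e$ is a positive definite form in two variables.

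Let $H_0$ be the operator of the first two terms. In an eigenbasis of $X$, with eigenvalues $\lambda_i$, it multiplies entry $(i,j)$ by $w/(\lambda_i\lambda_j)+\rho$. After one eigen-decomposition, applying $H_0^{-1}$ therefore takes four multiplications by fixed matrices and $O(N^2)$ other operations.

Eliminating the $\xi_e$ leaves $H_0+\mathcal C^*\Phi\mathcal C$, where $\mathcal C$ extracts the $m$ constrained entries and $\Phi\succ0$ is diagonal. By the Woodbury identity, it suffices to solve systems with
$$\Phi^{-1}+\mathcal CH_0^{-1}\mathcal C^*.$$
This matrix is positive definite, has order $m$, and satisfies the hypothesis of Lemma 7. The stated cost follows.

For the dual, we use $\|A_+\|_F^2=\min_{X\succeq0}\|A+X\|_F^2$. This turns the maximization of (2) into a sparse program in $(X,\alpha)$, whose objective is at least $-J(\alpha)$ and whose minimum is $-\max J$. The point $X=I$, $\alpha_e=C/2$ is strictly feasible.

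A maximizer satisfies $\|\alpha^*\|\le2C\sqrt m$. This follows from the box constraint for the hinge loss, and from $J(\alpha^*)\ge J(0)=0$ otherwise. With $X^*=(-A(\alpha^*))_+$, we again have $R=\kappa^{O(1)}$.

After the contributions of (15) are removed as before, the $X$-block of $H$ has the form $H_0$. Its Schur complement is positive definite, has order $m$, and satisfies the hypothesis of Lemma 7. ■

### 6.3 Data Embedding

Zhuang et al. (2011) also treat three embedding problems under the bound $\operatorname{tr}K^2\le B$. Write $d_{ij}=K_{ii}+K_{jj}-2K_{ij}$.

Colored maximum variance unfolding, and each convex subproblem of minimum volume embedding, minimize a linear function of $K$ plus square losses on at most $N^2$ of the $d_{ij}$. With the lifting (16), these are sparse programs.

Structure preserving embedding requires $d_{ik}\le d_{ij}+\xi$ whenever $k$ is a neighbor of $i$ and $j$ is not. We introduce one radius $r_i$ per point and impose $d_{ik}\le r_i\le d_{ij}+\xi$. This gives $\Theta(N^2)$ inequalities, each with a bounded number of non-zeros. The starting matrices of Section 6.1, with $r_i=2$ and $\xi=3$, are strictly feasible.

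By Proposition 2 and Corollary 8, each of these convex problems can be solved to accuracy $\varepsilon$ in $O(N^{33/8+\zeta}\log(\kappa/\varepsilon))$ expected operations. Here $\kappa$ also includes the magnitudes of the data.

## 7. Conclusion

We replaced the $O(1/t)$ guarantee of SimpleNPKL by the rate $2^{-t}$, for all of its non-linear losses and all rational exponents. One Newton matrix suffices to halve the error bound, and that matrix is never formed. With order $N^2$ pairwise constraints, this lowers the high-accuracy exponent from $9/2$ to $33/8$. Whether the same bound holds in finite precision, and whether the exponent can reach $4$, are left open.
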